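# A short proof of the parametric rate for ensemble estimation of multivariate $f$-divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moon and Hero estimate an $f$-divergence by a weighted sum of $k$-nearest neighbor plug-in estimators. Their main result is a mean squared error of $O(1/T)$ from $T$ samples, when the densities are smooth and bounded below on a cube. We give a short, self-contained proof for the same estimator, with no boundary correction. The proof also gives the asymptotic bias and variance of the plug-in estimator. The bias expansion is Taylor's formula for one deterministic function of three variables. The variance follows from a linearization and a maximal correlation bound.

## I. Introduction

The Kullback–Leibler and Rényi divergences, like many other measures of the difference between two densities, are built from integrals $\int g(f_1/f_2)f_2$. Such an integral can be estimated by substituting $k$-nearest neighbor ($k$-nn) density estimates, but the resulting bias decays slowly in high dimension. Moon and Hero [1] cancel the slow terms by combining several values of $k$, and obtain the parametric mean squared error (MSE) $O(1/T)$.

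We reprove this result. Our starting point is that the probability mass of a $k$-nn ball has the same beta law at every point, including points near the boundary. This separates the randomness from the geometry.

### A. Related Work

The proof in [1] expands $g$ and the ratio of the density estimates, then bounds the moments and covariances of all the resulting products. It imports five lemmas that Sricharan, Wei and Hero [2] proved for a boundary-corrected kernel estimator. The later paper [3] describes that analysis as applying when the support has no boundary or a boundary correction is made.

The closest work is that of Moon, Sricharan and Hero [3], who treat an uncorrected leave-one-out estimator on the cube. For the bias, they take $g$ infinitely differentiable, condition on the $k$-nn distances, and integrate polynomials over truncated balls at walls and corners. Their expansion has additional terms containing $k^{-1/2}$. For the variance, they obtain an upper bound by tracking how the $k$-nn graph changes when a point is resampled. Our proof evaluates no such integrals, does not distinguish walls from corners, and does not use the graph.

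Other proofs of a parametric rate concern different settings. Noshad et al. [4] use neighbor counts and require the derivatives of the densities to vanish at the boundary. Berrett and Samworth [5] prove efficiency of weighted $k$-nn estimators, also using the beta law. Their integrability conditions exclude densities bounded below on a cube when $d\ge2$. Holzmann and Meister [6] need less smoothness, but study a debiased local polynomial estimator.

Several of our tools are known. The beta law is classical [7]. Lemma 7 is a mean-square form of Bahadur's representation [8], and Lemma 8 uses the tensorization of maximal correlation [9], [10]. Radial derivatives of the volume of a ball intersected with a polyhedron appear in work on the Kneser–Poulsen conjecture [11], [12], and the facet identity in Lemma 5 appears for constant integrands in [13]. Stretching a boundary layer and integrating a top-order term by parts are standard devices in differential equations.

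We obtain three results: the bias expansion (Theorem 2), the variance with explicit constants (Theorem 3), and the $O(1/T)$ rate (Theorem 4). We also show that the bias coefficients must be allowed to depend on the ratio of the sample sizes.

### B. Organization and Notation

Section II recalls the weighting argument. Section III states the results and makes a reduction common to their proofs. Section IV gives an example and Section V concludes. The appendices complete the proofs.

Random quantities are bold, and $\mathbb B$ and $\mathbb V$ denote bias and variance. We write $L=f_1/f_2$. The closed Euclidean ball is $B(x,r)$, and $\bar c$ is the volume of the unit ball. Constants $C$ do not depend on the sample sizes or the location, and $A\asymp A'$ means $A/C\le A'\le CA$.

## II. Weighted ensemble estimation

Fix a finite set $\bar l$ of at least $d$ positive numbers. Suppose that estimators $\hat{\mathbf E}_l$, $l\in\bar l$, of one parameter satisfy:

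- $\mathcal C.1$: $\mathbb B(\hat{\mathbf E}_l)=\sum_{j=1}^{d-1}b_j(T)\,l^{j/d}+O(T^{-1/2})$, with $b_j(T)$ independent of $l$.
- $\mathcal C.2$: $\mathbb V[\hat{\mathbf E}_l]=O(1/T)$.

**Theorem 1** ([2]). *The equations*
$$\sum_{l\in\bar l} w(l)=1,\qquad \sum_{l\in\bar l} w(l)\,l^{j/d}=0\quad(1\le j\le d-1)\tag{1}$$
*are solvable. For every fixed solution, including the solution $w_0$ of least Euclidean norm, $\sum_l w(l)\hat{\mathbf E}_l$ has MSE $O(1/T)$.*

*Proof.* The matrix of (1) is a Vandermonde matrix in the distinct numbers $l^{1/d}$, so it has rank $d$. The weights cancel the sum in $\mathcal C.1$. The standard deviation is $O(T^{-1/2})$ by $\mathcal C.2$ and the triangle inequality. ∎

## III. Application to divergence estimation

Let $f_1,f_2$ be densities supported on a cube $S\subset\mathbb R^d$, and let
$$G=\int_S g(L(x))f_2(x)\,dx .$$
The data are independent. They consist of a training sample of size $M_i$ from each $f_i$, and further points $\mathbf X_1,\dots,\mathbf X_N$ from $f_2$. Put $T=N+M_2$. Let $\boldsymbol\rho_i(x)$ be the distance from $x$ to its $k_i$th nearest neighbor in training sample $i$. The estimator of [1] is
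$$\hat{\mathbf G}_{k_1,k_2}=\frac1N\sum_{j=1}^N g(\hat{\mathbf L}(\mathbf X_j)),\qquad \hat{\mathbf L}(x)=\frac{p_1\,\boldsymbol\rho_2(x)^d}{p_2\,\boldsymbol\rho_1(x)^d},\qquad p_i=\frac{k_i}{M_i}.$$

We assume:

- $(\mathcal A.0)$: $k_i\asymp M_i^\beta$ for some $0<\beta<1$.
- $(\mathcal A.1)$: $f_1,f_2$ are bounded above and away from zero on $S$.
- $(\mathcal A.2)$: $f_1,f_2$ have bounded continuous derivatives up to order $d$ in the interior of $S$.
- $(\mathcal A.3)$: $g\in C^{\max(d,2)}(0,\infty)$, and $|g(t)|\le C(t^q+t^{-q})$ for some $q$.

The first three are assumed in [1], where $g$ is also taken to be smooth. The growth bound follows from condition $(\mathcal A.5)(i)$ of [1] at any one sample size. That condition says $\mathbb E\sup_{p_l<s<p_u}|g(s\mathbf P_2/\mathbf P_1)|<\infty$, for certain $0<p_l<p_u$ and independent $\mathbf P_i\sim\mathrm{Beta}(k_i,M_i-k_i+1)$. The supremum is at least $|g(t)|$ on the event $t/p_u<\mathbf P_2/\mathbf P_1<t/p_l$, whose probability is at least a constant times $\min(t^{k_2},t^{-k_1})$. We do not need the other tail conditions of [1] or the convexity of $g$.

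### A. Analysis of mean squared error

Write $M=\min_i M_i$, $k=\min_i k_i$ and $p=\max_i p_i$, so that $p/k\asymp1/M$. Limits are taken as $M\to\infty$. Let $\mathbf X\sim f_2$ and $\mathbf Y\sim f_1$.

**Theorem 2.** *Under $(\mathcal A.0)$–$(\mathcal A.3)$, there are bounded functions $c_1,\dots,c_d$ on $(0,\infty)$, determined by $f_1,f_2,g$, such that*
$$\mathbb B(\hat{\mathbf G}_{k_1,k_2})=\sum_{j=1}^d c_j\!\left(\frac{p_1}{p_2}\right)p^{j/d}+\frac{c_1'}{k_1}+\frac{c_2'}{k_2}+o\!\left(p+\frac1k\right).$$
*Here $c_2'=\frac12\int L^2g''(L)f_2$ and $c_1'=c_2'+\int Lg'(L)f_2$.*

**Theorem 3.** *Under the same assumptions,*
$$\mathbb V[\hat{\mathbf G}_{k_1,k_2}]=\frac{\mathbb V[g(L(\mathbf X))]}{N}+\frac{\mathbb V[g'(L(\mathbf Y))]}{M_1}+\frac{\mathbb V[L(\mathbf X)g'(L(\mathbf X))]}{M_2}+o\!\left(\frac1N+\frac1M\right).$$

For fixed $p_1/p_2$, Theorem 2 is [1, Theorem 2]. Section IV shows that the dependence on this ratio cannot be removed. Theorem 3 is [1, Theorem 3] without its additional remainder $o(k^{-2})$.

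### B. Weighted ensemble divergence estimator

Take $k_1=k_2=k(l)=\lfloor l\sqrt{M_2}\rfloor$. As in [1], let $N\asymp M_2\asymp T$. Let also $M_1\asymp M_2$, which is what $(\mathcal A.0)$ requires when $k_1=k_2$.

**Theorem 4.** *Under $(\mathcal A.1)$–$(\mathcal A.3)$, every fixed solution $w$ of (1) satisfies*
$$\mathbb E\Big[\Big(\sum_{l\in\bar l}w(l)\hat{\mathbf G}_{k(l),k(l)}-G\Big)^2\Big]=O(1/T).$$

*Proof.* The ratio $p_1/p_2=M_2/M_1$ does not depend on $l$. Both $p$ and $1/k$ are $O(T^{-1/2})$, and $p^{j/d}=l^{j/d}(\sqrt{M_2}/M)^{j/d}+O(T^{-1/2})$. So Theorem 2 gives $\mathcal C.1$, Theorem 3 gives $\mathcal C.2$, and Theorem 1 applies. ∎

### C. Proofs of Theorems 2 and 3

Rescale so that $S=[0,1]^d$, and let $\mu_i$ be the law with density $f_i$. If $x\in S$ and $r\le1/2$, at least one orthant of $B(x,r)$ lies in $S$. Hence
$$\partial_r\mu_i(B(x,r))\asymp r^{d-1}\quad(\text{a.e. }r\le\tfrac12),\qquad \mu_i(B(x,r))\asymp r^d\quad(r\le\sqrt d).\tag{2}$$

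Let $r_i(x,s)$ be the radius of the ball about $x$ with $\mu_i$-mass $s$. Write the mass of the $k_i$-nn ball as $p_i(1+\mathbf y_i(x))$. Then
$$g(\hat{\mathbf L}(x))=\gamma_x(\mathbf y(x)),\qquad \gamma_x(y):=g\!\left(\frac{p_1\,r_2(x,p_2(1+y_2))^d}{p_2\,r_1(x,p_1(1+y_1))^d}\right).$$

This mass is the $k_i$th smallest of $M_i$ independent uniform variables. So $\mathbf y_1(x)$ and $\mathbf y_2(x)$ are independent, and their laws do not depend on $x$. Standard beta moments give, for each fixed $m>0$,
$$\mathbb E\mathbf y_i=O(M_i^{-1}),\qquad \mathbb E\mathbf y_i^2=\frac{1+o(1)}{k_i},\qquad \mathbb E|\mathbf y_i|^m=O(k_i^{-m/2}),\tag{3}$$
and $\mathbb E(1+\mathbf y_i)^{\pm m}=O(1)$.

By (2), $\hat{\mathbf L}\asymp(1+\mathbf y_2)/(1+\mathbf y_1)$. Thus $g(\hat{\mathbf L}(x))$ has a uniformly bounded fourth moment. Likewise $\gamma_x$ is uniformly bounded on $\square=[-\frac12,\frac12]^2$.

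By (3) and $(\mathcal A.0)$, $\Pr(|\mathbf y_i|>\frac12)=O(M_i^{-m})$ for every $m$. By Cauchy–Schwarz, clipping each $\mathbf y_i(x)$ to $[-\frac12,\frac12]$ therefore preserves (3) and changes the estimator by $O(M^{-m})$ in mean square, for every $m$. *From now on $\mathbf y(x)$ is clipped.*

The mean of the estimator is now the expectation of the deterministic function $y\mapsto\int\gamma_x(y)f_2(x)dx$ at a random point satisfying (3). Appendix A expands this function. For the variance, Appendix B replaces $\gamma_x(\mathbf y(x))$ by a linear function of the numbers of points in two fixed balls.

## IV. An example

Let $d=1$, $f_1=f_2=1$ and $g(t)=(t-1)^2$. For $x,s\le\frac12$ we have $r_i(x,s)=\max(s/2,\,s-x)$. The first term of Theorem 2 is then
$$c_1\!\left(\frac{p_1}{p_2}\right)p=\int_0^1\gamma_x(0)\,dx=2\int_0^{p}\left(\frac{\max(\frac12,1-x/p_2)}{\max(\frac12,1-x/p_1)}-1\right)^2dx .$$
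This expression is homogeneous of degree one in $(p_1,p_2)$. It is zero when $p_1=p_2$ and positive otherwise, so it is not a linear form. For $\beta>1/2$, all other bias terms are $o(p)$.

The expansion in [1] is written in separate powers of $p_1$ and $p_2$. Its constants must therefore be read as depending on $p_1/p_2$. This does not affect Theorem 4.

## V. Conclusion

The estimator of [1] attains the parametric rate on the cube without boundary correction. After writing it in terms of the masses of the $k$-nn balls, its bias reduces to the smoothness of one integral, and its variance reduces to that of a sum of independent terms.

## Appendix A: Proof of Theorem 2

Near the boundary, the mass of a ball has only about $d/2$ derivatives in the radius. Lemma 5 supplies these. Lemma 6 shows that integrating over the center doubles their number.

**Lemma 5.** *Let $Q\subset[-1,1]^m$ be a product of intervals, and let $0\le j\le(m+1)/2$. Suppose $\varphi$ and its derivatives up to order $j$ are continuous and bounded by $1$ in the interior of $Q$. Then $W(R)=\int_{Q\cap\{|v|^2\le R\}}\varphi\,dv$ has a $j$th weak derivative on $(0,1)$, and*
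$$|W^{(j)}(R)|\le C_mR^{m/2-j}.$$

*Proof.* We use induction on $j$, for all $m$ at once. The case $j=0$ is clear; for $m=0$ the integral means evaluation at a point. For $j\ge1$, $W$ is absolutely continuous, and the divergence theorem for the field $\varphi(v)v$ gives
$$2RW'(R)=\int_{Q\cap\{|v|^2\le R\}}\operatorname{div}(\varphi v)\,dv-\sum_F b_F\,W_F(R-b_F^2).\tag{4}$$
Here $F$ runs over the facets of $Q$, and $b_F$ is the signed distance from $0$ to the hyperplane of $F$. The function $W_F$ is the analogous $(m-1)$-dimensional integral over $F$, extended by zero to negative arguments.

Derivatives of $\varphi$ of order below $j$ are Lipschitz, so they extend to $F$. By induction, $|W_F^{(i)}(R)|\le CR^{(m-1)/2-i}$ for $i\le j-1$. These exponents are nonnegative, and are positive for $i<j-1$. Hence the extension by zero also has $j-1$ bounded weak derivatives.

Differentiate (4) $j-1$ times. Only facets with $|b_F|\le\sqrt R$ contribute, so by induction every term other than $2RW^{(j)}$ is $O(R^{m/2-j+1})$. ∎

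Write $p_i=(a_ih)^d$ with $\max(a_1,a_2)=a_*$. By (2), we can fix $a_*$ so small that $r_i(x,2p_i)\le h/5$ for all $x$ and all small $h$. Then $h=p^{1/d}/a_*$, and $a=(a_1,a_2)$ depends only on $p_1/p_2$. Define
$$\Psi_a(h,y)=\int_S\gamma_x(y)f_2(x)\,dx,\qquad \Psi_0(y)=\int_S g\Big(L(x)\frac{1+y_2}{1+y_1}\Big)f_2(x)\,dx .$$

**Lemma 6.** *There is $h_0>0$ such that $\Psi_a(h,y)=\Psi_0(y)+h\,\Theta_a(h,y)$ for $0<h\le h_0$, where the derivatives of $\Theta_a$ of order at most $d-1$ are bounded and equicontinuous on $[0,h_0]\times\square$, uniformly in $a$.*

*Proof.* **Step 1: Stretch the boundary layer.** Fix a smooth nondecreasing function $\eta$ that equals $0$ on $[0,\frac13]$ and $1$ on $[\frac23,1]$, and apply it coordinatewise. Substitute
$$x=(1-h)\eta(z)+hz,\qquad z\in S.$$
This is a diffeomorphism of $S$. Its Jacobian is $J_0(z)+hJ_1(z,h)$, where $J_0=\prod_j\eta'(z_j)$ and $J_1$ is smooth.

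For $|v|<\frac14$, we have $x+hv\in S$ if and only if $z+v\in S$. One direction is convexity. For the other, $z_j+v_j<0$ forces $\eta(z_j)=0$, so $x_j+hv_j<0$, and the opposite face is symmetric. Hence, for $e^t<\frac14$,
$$\mu_i(B(x,he^t))=(he^t)^dF_i,\qquad F_i(z,t,h)=\int_{|u|\le1}1_S(z+e^tu)\,f_i(x+he^tu)\,du.\tag{5}$$
The indicator no longer involves $h$.

It follows that $r_i(x,p_i(1+y_i))=he^{t_i}$, where $t_i(z,h,y)$ is the root in $t$ of
$$\Lambda_i:=d\cdot(t-\log a_i)+\log F_i-\log(1+y_i).$$
By (2), $F_i\asymp1$ and $(d+\partial_t)F_i\asymp1$. So $\partial_t\Lambda_i\asymp1$, and $U_i:=t_i-\log a_i$ is bounded. With $H(s)=g(e^{sd})$, we obtain
$$\Psi_a=I_0+hI_1,\qquad I_j=\int_S H(U_2-U_1)\,f_2(x)J_j\,dz .$$

**Step 2: The term $I_0$.** Where $J_0\ne0$, we have $z\in[\frac13,\frac23]^d$, and $\eta(z)$ is interior to $S$. The indicator in (5) is then $1$, so $U_i$ solves
$$d\cdot U+\log\int_{|u|\le1}f_i(x+ha_ie^Uu)\,du=\log(1+y_i).$$
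This equation is $C^d$ in $(U,h,y,a)$, including at $h=0$ and $a_i=0$, with bounds uniform in $z$. Its $U$-derivative is $d+O(h)$. By the implicit function theorem and dominated convergence, $I_0$ is $C^d$ on the compact set $[0,h_0]\times\square\times[0,a_*]^2$.

At $h=0$ we have $e^{U_id}=(1+y_i)/(\bar cf_i(\eta(z)))$, so $I_0=\Psi_0$. Thus $(I_0-\Psi_0)/h=\int_0^1(\partial_hI_0)(\tau h,y)\,d\tau$ has the required regularity.

It remains to show that the derivatives of $I_1$ up to order $d-1$ are uniformly bounded and Lipschitz on $(0,h_0]\times\square$. They then extend to $h=0$.

**Step 3: Derivatives of $\Lambda_i$.** Put $n=\lfloor(d+1)/2\rfloor$, so that $2n\ge d$. Fix a smooth function $\zeta$ with $\zeta(s)=s$ on $[0,\frac14]$, $\zeta=0$ on $[\frac13,\frac23]$, and $\zeta(s)=s-1$ on $[\frac34,1]$. Define
$$D=\sum_j\zeta(z_j)\partial_{z_j},\qquad K=D+\partial_t .$$
The field $K$ dilates the radius and the distances to nearby faces at the same rate. Let $\partial$ be the derivative in any fixed unit direction of $(h,y)$-space. All these operators commute.

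On functions of $z$ and $v=e^tu$, $K$ acts as $D+v\cdot\nabla_v$. If $z_j\le\frac14$, then $K(z_j+v_j)=z_j+v_j$; otherwise $z_j+v_j>0$. So the flow of $K$ preserves the sign of $z_j+v_j$, and likewise that of $z_j+v_j-1$. Thus $K$ and $\partial$ pass through the indicator in (5):
$$K^b\partial^mF_i=e^{-td}\int_{(S-z)\cap\{|v|\le e^t\}}(D+v\cdot\nabla_v)^b\,\partial^m[f_i(x+hv)]\,dv .$$

The integrand has $d-b-m$ bounded derivatives in $v$. Lemma 5 with $R=e^{2t}$ therefore bounds $\partial_t^\alpha K^b\partial^mF_i$ whenever $\alpha\le n$ and $\alpha+b+m\le d$. Also $D\eta=0$, so $KF_i=O(h)$. For small $h_0$ we conclude that
$$\partial_t\Lambda_i\asymp1,\qquad K\Lambda_i\asymp1,\qquad |\partial_t^\alpha K^b\partial^m\Lambda_i|\le C\quad(\alpha\le n,\ 1\le\alpha+b+m\le d).\tag{6}$$

We may now assume that $F_i$ is $C^d$. To see this, average $F_i(z,t-\tau,h)$ against a smooth probability density of $\tau$ supported in $[0,\delta]$. This replaces the indicator of the ball by a smooth kernel, so the result is $C^d$. Averaging preserves all the linear bounds on $F_i$ above, and hence (6). It moves the roots $t_i$ by $O(\delta)$. By Arzelà–Ascoli, it suffices to bound the derivatives of the smoothed $I_1$ up to order $d$, independently of $\delta$ and $a$.

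**Step 4: Trade $\partial$ for $D$.** Fix $i$, let a bar denote evaluation at $t=t_i$, and set $U_{i,0}=U_i$ and $U_{i,1}=-\overline{\partial\Lambda_i/K\Lambda_i}$. For any function $A(z,t,h,y)$, implicit differentiation gives
$$\partial\bar A=\overline{\partial A-\frac{\partial\Lambda_i}{\partial_t\Lambda_i}\partial_tA},\qquad D\bar A=\overline{KA-\frac{K\Lambda_i}{\partial_t\Lambda_i}\partial_tA}.\tag{7}$$
In the following combination, $\partial_tA$ cancels:
$$(\partial+U_{i,1}D)\bar A=\overline{\partial A-\frac{\partial\Lambda_i}{K\Lambda_i}KA}.\tag{8}$$

Taking $A=t-\log a_i$ proves the case $m=0$ of
$$\partial U_{i,m}=U_{i,m+1}-U_{i,1}\,DU_{i,m}.\tag{9}$$
For $1\le m<d$, we use (9) to define $U_{i,m+1}$. Then $U_{i,m}$ is $C^{d-m}$.

To compute $D^\alpha U_{i,m}$, apply (8) $m$ times and then the second rule of (7) $\alpha$ times. For $\alpha+m\ge1$, the result is a polynomial in $1/K\Lambda_i$, $1/\partial_t\Lambda_i$ and derivatives of $\Lambda_i$. Each of these derivatives has order at most $\alpha+m$ and contains $\partial_t$ at most $\alpha$ times. By (6),
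$$|D^\alpha U_{i,m}|\le C\qquad(\alpha\le n,\ \alpha+m\le d).\tag{10}$$

**Step 5: Integrate by parts.** A *term of order $j$* is an integral
$$\int_S\omega\,H^{(b)}(U_2-U_1)\prod_\nu D^{\alpha_\nu}U_{i_\nu,m_\nu}\,dz,\qquad b\le j,\quad \alpha_\nu+m_\nu\le j,\quad\sum_\nu\alpha_\nu\le j,$$
where $\omega$ is a fixed smooth function of $z$ times a partial derivative of $f_2(x)J_1$ of order at most $j$. Call the term *good* if every $\alpha_\nu\le n$. By (10), good terms of order at most $d$ are bounded. The integral $I_1$ is a good term of order $0$.

Apply $\partial$ to a good term of order $j<d$. By (9) and the product rule, we get a finite sum of terms of order $j+1$. These are good, except when a factor $D^nU_{i,m}$ has become $-U_{i,1}D^{n+1}U_{i,m}$.

In that case $j\ge n$, and the exponents $\alpha_\nu$ of the other factors sum to at most
$$j-n\le d-1-n\le n-1 .$$
Integrate by parts once to remove the extra $D$. There is no boundary term, because $\zeta(0)=\zeta(1)=0$. The product of the other factors is acted on by $-D-\sum_s\zeta'(z_s)$, so all resulting terms are good of order $j+1$.

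By induction, $|\partial^jI_1|\le C$ for $j\le d$. The direction of $\partial$ was arbitrary, so polarization bounds all partial derivatives up to order $d$. ∎

*Proof of Theorem 2.* By Fubini's theorem, the mean of the estimator is $\mathbb E\Psi_a(h,\mathbf y)$, where $\mathbf y$ has the common law of the $\mathbf y(x)$. Use Lemma 6, and expand $\Psi_0$ to order $2$ and $\Theta_a$ to order $d-1$ at the origin. Apply (3) and independence to the monomials, and Cauchy–Schwarz to the remainders. Uniformly in $a$, this gives
$$\mathbb E\Psi_0(\mathbf y)=G+\sum_{i=1}^2\frac{\partial_{y_i}^2\Psi_0(0)}{2k_i}+o(1/k),$$
$$h\,\mathbb E\Theta_a(h,\mathbf y)=\sum_{j=1}^{d}\frac{\partial_h^{j-1}\Theta_a(0,0)}{(j-1)!}\,h^j+O(h/k)+o\big(h(h+k^{-1/2})^{d-1}\big).$$
The last remainder is $o(h)$ if $d=1$, and $o(h^d+k^{-d/2})$ if $d\ge2$. In both cases it is $o(p+1/k)$. Finally, $h=p^{1/d}/a_*$, and direct differentiation gives $\partial_{y_i}^2\Psi_0(0)=2c_i'$. ∎

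## Appendix B: Proof of Theorem 3

Let $\mathbf N_i(x)$ be the number of points of training sample $i$ in $B(x,r_i(x,p_i))$, and put $\mathbf e_i(x)=\mathbf N_i(x)/k_i-1$.

**Lemma 7.** *Uniformly in $x$, $\mathbb E(\mathbf y_i(x)+\mathbf e_i(x))^2=o(1/k_i)$.*

*Proof.* We drop the index $i$, and we may ignore the clipping. Then $\mathbf P=p(1+\mathbf y)$ is the $k$th smallest of independent uniform variables $\boldsymbol\xi_1,\dots,\boldsymbol\xi_M$, and $\mathbf N=\#\{j:\boldsymbol\xi_j\le p\}$.

As a function of $\boldsymbol\xi_1$, $\mathbf P$ has slope $1$ when exactly $k-1$ of the other variables are smaller, and slope $0$ otherwise. Hence
$$M\frac{d}{du}\mathbb E[\mathbf P\mid\boldsymbol\xi_1=u]=M\binom{M-1}{k-1}u^{k-1}(1-u)^{M-k},$$
which is the density of $\mathbf P$. So $M\,\mathbb E[\mathbf P\mid\boldsymbol\xi_1=u]=\text{const}-\Pr(\mathbf P>u)$. By symmetry and (3),
$$\operatorname{Cov}(\mathbf P,\mathbf N)=M\operatorname{Cov}(\mathbf P,1_{\{\boldsymbol\xi_1\le p\}})=p\,\mathbb E\mathbf P-\mathbb E\min(\mathbf P,p)=-p(1+o(1)).$$
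Thus $k\,\mathbb E[\mathbf y\mathbf e]\to-1$, while $k\,\mathbb E\mathbf y^2\to1$ and $k\,\mathbb E\mathbf e^2=1-p\to1$. ∎

The maximal correlation of two random elements is the supremum of the correlations between square-integrable functions of them. We use its classical tensorization property [9], [10, Theorem 1.1.19]. If the pairs $(\mathbf A_j,\mathbf A_j')$ are independent, then the maximal correlation of $(\mathbf A_j)_j$ and $(\mathbf A_j')_j$ is the largest of the maximal correlations of the individual pairs.

**Lemma 8.** *Let $\mathbf R(x)$ be a measurable, square-integrable random field that depends only on the training points in $B(x,h)$. For small $h$,*
$$\mathbb V\Big[\int_S\mathbf R(x)\,dx\Big]\le Ch^d\int_S\mathbb V[\mathbf R(x)]\,dx .$$

*Proof.* Suppose $|x-x'|>2h$. Consider a single training point, and functions $\psi,\psi'$ of it that are constant outside $B(x,h)$ and $B(x',h)$ respectively. Subtract these constants. The supports are now disjoint, so the covariance is $-\mathbb E\psi\,\mathbb E\psi'$.

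Cauchy–Schwarz gives $(\mathbb E\psi)^2\le Ch^d\,\mathbb E\psi^2$, and hence $(\mathbb E\psi)^2\le2Ch^d\,\mathbb V[\psi]$ for small $h$. The same holds for $\psi'$, so the correlation is $O(h^d)$. By tensorization, so is the correlation of $\mathbf R(x)$ and $\mathbf R(x')$. For all $x,x'$ we therefore have
$$|\operatorname{Cov}(\mathbf R(x),\mathbf R(x'))|\le\big(1_{\{|x-x'|\le2h\}}+Ch^d\big)\,\frac{\mathbb V[\mathbf R(x)]+\mathbb V[\mathbf R(x')]}2 .$$
Integrate over $x$ and $x'$. ∎

*Proof of Theorem 3.* The derivative of $s\mapsto\bar c\,r_i(x,s)^d$ is the reciprocal of the average of $f_i1_S$ over the corresponding sphere. By (2), the functions $\gamma_x$ are therefore uniformly Lipschitz on $\square$. For each interior $x$, continuity of $f_i$ also gives
$$\gamma_x(y)\longrightarrow g\Big(L(x)\frac{1+y_2}{1+y_1}\Big)\quad\text{in }C^1(\square).\tag{11}$$

Conditioning on the training samples gives
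$$\mathbb V[\hat{\mathbf G}_{k_1,k_2}]=\frac1N\,\mathbb E\,\mathbb V\big[\gamma_{\mathbf X}(\mathbf y(\mathbf X))\mid\text{training}\big]+\mathbb V\Big[\int_S\gamma_x(\mathbf y(x))f_2(x)\,dx\Big].\tag{12}$$
By (3), (11) and bounded convergence, $\gamma_{\mathbf X}(\mathbf y(\mathbf X))\to g(L(\mathbf X))$ in mean square. So the first term is $(\mathbb V[g(L(\mathbf X))]+o(1))/N$.

For the second term, put $\phi=Lg'(L)$ and define $\mathbf R$ by
$$\gamma_x(\mathbf y(x))=\gamma_x(0)+\phi(x)\big(\mathbf e_1(x)-\mathbf e_2(x)\big)+\mathbf R(x).$$
The Lipschitz bound shows that $k\,\mathbb E\mathbf R(x)^2$ is uniformly bounded. By (3), (11) and Lemma 7, it tends to $0$ for each interior $x$.

The clipped $\mathbf y_i(x)$ and the count $\mathbf N_i(x)$ are determined by the points in the ball of mass $3p_i/2$. With $h$ as in Appendix A, this ball lies in $B(x,h)$. Lemma 8 and dominated convergence give
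$$\mathbb V\Big[\int_S\mathbf Rf_2\Big]=o(h^d/k)=o(1/M).\tag{13}$$

Up to a constant, $\int_S\phi\,\mathbf e_if_2$ is the average over training sample $i$ of the function
$$\psi_i(w)=\frac1{p_i}\int_S1_{\{|x-w|\le r_i(x,p_i)\}}\,\phi(x)f_2(x)\,dx .$$
By (2), $\psi_i$ is uniformly bounded. For interior $w$, the region of integration lies between two balls about $w$ of volumes $(1\pm o(1))p_i/f_i(w)$. Thus $\psi_i\to\phi f_2/f_i$ in the interior, that is, $\psi_1\to g'(L)$ and $\psi_2\to Lg'(L)$.

The two samples are independent, so the linear part has variance
$$\frac{\mathbb V[g'(L(\mathbf Y))]}{M_1}+\frac{\mathbb V[L(\mathbf X)g'(L(\mathbf X))]}{M_2}+o(1/M).$$
Its covariance with $\int\mathbf Rf_2$ is $o(1/M)$, by (13) and Cauchy–Schwarz. Substituting into (12) proves the theorem. ∎
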